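# Exact Small-Gain Escape Laws for the LMS Estimator under Worst-Case Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator inside a feedback loop sees regressors that depend on past noise. We ask how soon such regressors, bounded in norm by one, can carry the error of the LMS algorithm with gain $\mu$ out of a ball. Excitation is measured by a bound $c\rho^k$ on the $k$-step transition matrices, where $\rho=1$ means that none is assumed. We obtain a mean square bound for martingale difference noise and an exponential bound on the escape probability for subgaussian noise. Both hold for all $\mu<1$ and are free of the dimension. We then show that they are exact as $\mu\to0$ with $\rho=\exp(-\gamma\mu^2)$, for i.i.d. noise, zero initial error, $c>1$ and dimension at least two. Below an explicit critical radius, the least mean escape time is asymptotic to an explicit multiple of $\mu^{-2}$, for every centred noise law of finite positive variance. Above that radius it is $\exp((J+o(1))/\mu)$, with $J>0$ in closed form, provided the noise is gaussian or is subgaussian with parameter equal to its variance.

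**Keywords.** LMS algorithm, escape times, feedback, persistency of excitation, large deviations.

## INTRODUCTION

An adaptive controller is usually safe only while its parameter estimates stay near their true values. With a constant gain the estimates never settle, and noise may eventually take them out of the safe region. A designer needs to know how long this takes, and how much excitation is required to make the time very long.

Bitmead, Anderson and Guo [1] studied this problem for the LMS algorithm, allowing the regressors to depend arbitrarily on the past. For gain $\mu$, noise variance $\sigma^2$ and dimension $d$, their Theorem 2.1 bounds the probability that the forced response leaves a ball of radius $M$ within $N$ steps by

$$\sigma(\mu\sqrt N+\mu^{3/2}N\sqrt d)/M .$$

Their lower bounds on the mean escape time are of order $\mu^{-3/2}$ without excitation, and of order $\mu^{-2}$ when the homogeneous equation decays at a rate proportional to $\mu$.

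Why is the problem difficult? The regressors that attenuate a noise sample are chosen after the sample has occurred, so the forced response is not a sum of martingale differences. Later work does not determine how far feedback can exploit this. The tracking theory in [2,3] admits feedback, but gives orders of magnitude for moments at a fixed level of excitation. Large deviation theory [4,5] gives exponents for a prescribed signal model. Recent concentration bounds [6,7] assume a contractive or quasi-strongly monotone mean update. The maximal inequalities of [8] allow arbitrary predictable contractions, but they cannot show that escape within a time of order $\mu^{-2}$ has vanishing probability.

We determine the worst case over all feedback laws. Suppose that the transition matrices decay like $c\rho^k$ with $c>1$, that $d\ge2$, that the initial error is zero, and for simplicity that the noise is i.i.d. gaussian. As $\mu\to0$, the least mean escape time behaves as follows.

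(i) Without excitation it is asymptotic to $M^2/(\mu\sigma)^2$.

(ii) With $\rho=\exp(-\gamma\mu^2)$, it changes from order $\mu^{-2}$ to exponential in $1/\mu$ at an explicit value of $\gamma$. We find the constant on one side and the exponent on the other.

(iii) With any feasible decay rate much larger than $\mu^2$, its logarithm is asymptotic to $M^2/(\mu\sigma^2)$.

Section 1 derives a pathwise inequality and uses it to bound the second moment of the error. Section 2 gives the escape estimates and their exactness. The longer proofs, including the construction of the worst regressors, are in the Appendix.

## 1. MOMENT GAIN OF THE LMS ALGORITHM UNDER FEEDBACK

For a plant $z_k=\theta_*'X_k+n_k$ with $X_k\in\mathbb R^d$, the error of the LMS estimate obeys

$$\theta_{k+1}=A_k\theta_k+\mu X_kn_k,\qquad A_k=I-\mu X_kX_k'. \tag{1.1}$$

Throughout, $\{F_k\}$ is a filtration, $\theta_0$ is $F_{-1}$-measurable, $X_k$ is $F_{k-1}$-measurable, $n_k$ is $F_k$-measurable, and for some $\sigma>0$

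$$\|X_k\|\le1,\quad 0<\mu<1,\quad E[n_k|F_{k-1}]=0,\quad E[n_k^2|F_{k-1}]\le\sigma^2. \tag{1.2}$$

Write $\Phi(k,i)=A_{k-1}\cdots A_i$ for the transition matrix and $w_k=\theta_k-\Phi(k,0)\theta_0$ for the forced response. As in [1], excitation is expressed by

$$\|\Phi(k,i)\|\le c\rho^{k-i},\qquad c\ge1,\quad \rho=e^{-\gamma\mu^2},\quad\gamma\ge0. \tag{1.3}$$

At a fixed gain, every $\rho\in(0,1]$ can be written in this way. Let $\mathcal E_N$ be the event that (1.3) holds for $0\le i\le k\le N$. Each $A_k$ is a contraction, so $\mathcal E_N$ is certain when $\gamma=0$.

We use the familiar energy relation for LMS (see e.g. [9]). For any vector $y$, with $h=X_k'y$,

$$\begin{aligned}\xi_k(y)&:=\|A_ky+\mu X_kn_k\|^2-\|y\|^2\\&=2\mu h(n_k-h)+\mu^2\|X_k\|^2(n_k-h)^2\le[(1-\mu)h+\mu n_k]^2-h^2.\end{aligned} \tag{1.4}$$

If $y$ is $F_{k-1}$-measurable, it follows that

$$E[\xi_k(y)|F_{k-1}]\le\mu^2\sigma^2-\mu h^2. \tag{1.5}$$

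### The decay profile

On $\mathcal E_N$ we have $\|\Phi(k,i)\|^2\le g(\mu^2(k-i))$, where

$$g(s)=\min(1,c^2e^{-2\gamma s}).$$

Our results are governed by a convex minorant of $g$. Define $T\ge1$ and $t_0$ by

$$T-1-\log T=2\log c,\qquad t_0=T/(2\gamma), \tag{1.6}$$

with $t_0=\infty$ if $\gamma=0$. A *horizon* is a number $t\in(0,\infty]$, the value $\infty$ being allowed only if $\gamma>0$. For each horizon define $q$ on $[0,t)$ as follows.

- If $t\le t_0$, put $q(s)=1-s/t$.
- If $t>t_0$, put $q(s)=c^2e^{-2\gamma s}$ for $t_0-\frac1{2\gamma}\le s\le t-\frac1{2\gamma}$, and continue $q$ outside this interval along its tangent lines.

By (1.6), the left tangent is $1-s/t_0$. In both cases $q(0)=1$, $q(t-)=0$ and $q\le g$. The function $v=-dq/ds$ is continuous, positive and nonincreasing, and it varies only where $q=g$. Also $\log q$ is concave, so

$$q(s')/q(s)\le q(s'-s)\le c^2e^{-2\gamma(s'-s)},\qquad 0\le s\le s'<t. \tag{1.7}$$

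Define

$$R_t=\sigma\int_0^t\sqrt{v(s)}\,ds=\begin{cases}\sigma\sqrt t,&t\le t_0,\\[2pt] \sigma\sqrt{t_0}\,\big[1+(1-e^{-\gamma(t-t_0)})/T\big],&t>t_0.\end{cases} \tag{1.8}$$

This is continuous and strictly increasing in $t$. We call $R_\infty$ the *critical radius*, and set $R_\infty=\infty$ if $\gamma=0$.

### A weighted copy of the algorithm

Fix a horizon $t$, a time $1\le l\le t/\mu^2$ and a number $\lambda>0$. Put

$$\kappa(s)=\min(1,\lambda\sqrt{v(s)}),\qquad \kappa_k=\kappa(\mu^2(l-1-k)),\quad 0\le k<l.$$

Since $\kappa$ is nonincreasing,

$$\mu^2\sum_{k<l}\kappa_k\le\mu^2+\int_0^t\kappa. \tag{1.9}$$

Run the algorithm with the same regressors but with weighted noise,

$$y_0=0,\qquad y_{k+1}=A_ky_k+\mu\kappa_kX_kn_k,$$

and define

$$W=\sum_{k<l}\frac{\|y_{k+1}\|^2-\|y_k\|^2}{\kappa_k}=\sum_{k<l}\kappa_k\,\xi_k(y_k/\kappa_k),\qquad G=\int_0^t\frac v\kappa. \tag{1.10}$$

The $k$th term of $W$ involves no regressor later than $X_k$, so $W$ can be handled by martingale methods.

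**Lemma 1.1:** We have $W\ge0$, and $\|w_l\|^2\le GW$ on $\mathcal E_l$.

**Proof:** Put $\nu_l=1/\kappa_{l-1}$ and $\nu_k=1/\kappa_{k-1}-1/\kappa_k\ge0$ for $1\le k<l$. Since

$$\mu\Phi(l,k+1)X_kn_k=[\Phi(l,k+1)y_{k+1}-\Phi(l,k)y_k]/\kappa_k,$$

summation by parts gives

$$w_l=\sum_{k=1}^l\nu_k\Phi(l,k)y_k,\qquad W=\sum_{k=1}^l\nu_k\|y_k\|^2\ge0.$$

By the Cauchy–Schwarz inequality, on $\mathcal E_l$,

$$\|w_l\|^2\le W\sum_{k=1}^l\nu_k\,g(\mu^2(l-k)).$$

Let $\omega=1/\kappa$. Then $\nu_l=\omega(0)$, and for $k<l$, $\nu_k$ is the increment of $\omega$ over the interval of length $\mu^2$ ending at $\mu^2(l-k)$. As $g$ is nonincreasing, the last sum is at most

$$\omega(0)+\int_0^tg\,d\omega=\omega(0)+\int_0^tq\,d\omega=\int_0^t\omega v=G.$$

The first equality holds because $\omega$ varies only where $q=g$. The second is integration by parts, since $\omega(s)q(s)\to0$ as $s\to t$. □

**Theorem 1.2:** Under (1.2), for every horizon $t$ and every $l\le t/\mu^2$,

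$$E\big[\|w_l\|^2\,1_{\mathcal E_l}\big]\le R_t^2+2\mu^2\sigma^2. \tag{1.11}$$

In particular, if (1.3) holds almost surely for all $k\ge i$, with $\rho<1$, then

$$\sup_lE\|w_l\|^2\le\mu^2\sigma^2\left[\frac{(T+1)^2}{2T\log(1/\rho)}+2\right]. \tag{1.12}$$

**Proof:** Take $\lambda=v(0)^{-1/2}$. Then $\kappa=\lambda\sqrt v$, so $G=R_t/(\sigma\lambda)$ and $\int\kappa=\lambda R_t/\sigma$. By (1.5), (1.9) and (1.10),

$$G\,EW\le G\sigma^2\Big(\mu^2+\int_0^t\kappa\Big)=R_t^2+\mu^2\sigma R_t/\lambda.$$

Since $\lambda^2=\min(t,t_0)$, formula (1.8) gives $R_t/\lambda\le2\sigma$. Lemma 1.1 now yields (1.11), and (1.12) is the case $t=\infty$. □

**Remark:** For fixed $c$ and $1-\rho$ of order $\mu$, (1.12) has the order $\mu$ known from [2,3], where excitation is required only in conditional mean. The new feature is the constant $R_t^2$, which Theorem 2.3 shows to be asymptotically exact. Summation by parts was used in [1] to remove the dependence on future regressors, and in [10] for random evolution equations. There it is taken against the accumulated noise. Here it is taken against a second LMS trajectory, so that the dissipation in (1.4) remains available.

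## 2. ESCAPE PROBABILITIES AND ESCAPE TIMES

For $M>0$ let

$$\tau=\inf\{k\ge0:\|\theta_k\|>M\}.$$

Whenever $\tau$ appears we take $\theta_0=0$, so that $\theta_k=w_k$. The exponential estimates use the subgaussian condition

$$E[e^{xn_k}|F_{k-1}]\le e^{x^2\sigma^2/2}\quad\text{for all real }x. \tag{2.1}$$

To define the exponent, consider for $M>R_t$ the equation

$$\sigma\int_0^t\max(\sqrt v,\lambda v)\,ds=M. \tag{2.2}$$

Its left side equals $R_t$ for $\lambda\le v(0)^{-1/2}$, and then increases continuously and strictly to infinity. With $\lambda$ the unique root, put

$$J_t(M)=\int_0^t(\lambda^2v-1)_+\,ds, \tag{2.3}$$

and put $J_t(M)=0$ for $M\le R_t$. Then $J_t$ is continuous, and is positive exactly when $M>R_t$.

Two cases have simple closed forms. If $t\le t_0$, then $v=1/t$ and

$$J_t(M)=(M^2/\sigma^2-t)_+. \tag{2.4}$$

If $t=\infty$ and $M>R_\infty$, put $B=\lambda\sqrt{2\gamma}>1$. Then $\lambda^2v(s)=1$ at $s=\gamma^{-1}\log(cB)$, where $q=B^{-2}$. Splitting both integrals at this point gives

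$$J_\infty(M)=\frac{B^2-1-2\log(cB)}{2\gamma},\qquad B+\frac1B=\frac{M\sqrt{2\gamma}}\sigma. \tag{2.5}$$

### 2.1 Escape when no excitation is guaranteed

We first record what the standard supermartingale argument [11] gives. By (1.5), $\|w_k\|^2-k\mu^2\sigma^2$ is a supermartingale. Optional stopping yields $M^2P(\tau\le N)\le\mu^2\sigma^2E\min(\tau,N)$, whence

$$P(\tau\le N)\le\mu^2\sigma^2N/M^2,\qquad E\tau\ge M^2/(\mu\sigma)^2. \tag{2.6}$$

This already sharpens Theorem 2.1 of [1]. For $N=t/\mu^2$, however, the probability bound does not decrease with $\mu$. Nor can any bound that uses only contractivity, such as those of [8], since it must also cover a random walk with steps $\mu n_k$. The next estimate is exponentially small in $1/\mu$ as soon as $M>R_t$.

**Theorem 2.1:** Assume (1.2) and (2.1). For all $c\ge1$, $\gamma\ge0$, $M>0$, every horizon $t$ and every $N\le t/\mu^2$,

$$P\Big(\max_{k\le N}\|w_k\|>M,\ \mathcal E_N\Big)\le\frac N{1-\mu}\exp\left[-\frac{J_t(M\sqrt{1-\mu})}\mu\right]. \tag{2.7}$$

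In particular, taking $\gamma=0$, with no assumption of excitation,

$$P\Big(\max_{k\le N}\|w_k\|>M\Big)\le\frac N{1-\mu}\exp\left[\mu N-\frac{(1-\mu)M^2}{\mu\sigma^2}\right]. \tag{2.8}$$

The proof is in the Appendix.

**Remark:** A nonzero initial error is handled as in [1], since $\|\theta_k\|\le\|\Phi(N_0,0)\|\,\|\theta_0\|+\|w_k\|$ for $k\ge N_0$. If excitation is only known to be likely, adding $P(\mathcal E_N^c)$ to the right side of (2.7) bounds the full escape probability.

### 2.2 Escape under guaranteed excitation

Call a regressor sequence *admissible* if $X_k$ is $F_{k-1}$-measurable, $\|X_k\|\le1$, and (1.3) holds almost surely for all $k\ge i\ge0$. For $\gamma=0$ the last requirement is vacuous, so the exactness results below also cover the absence of excitation.

**Corollary 2.2:** Under (1.2) and (2.1), with $\rho<1$, every admissible sequence satisfies

$$E\tau\ge\frac{1-\mu}2\exp\left[\frac{J_\infty(M\sqrt{1-\mu})}\mu\right]. \tag{2.9}$$

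**Proof:** With $t=\infty$, (2.7) has the form $P(\tau\le N)\le Np$ for all $N$. Hence $E\tau\ge\sum_{N\ge0}(1-Np)_+\ge1/(2p)$. □

Our main result is that these bounds are attained in the limit. Taking extrema over admissible sequences, define

$$p_\mu(t)=\sup P(\tau\le t/\mu^2),\qquad \tau_\mu=\inf E\tau.$$

By *i.i.d. noise* we mean that each $n_k$ is independent of $F_{k-1}$, with a common law that does not depend on $\mu$ and has mean zero and variance $\sigma^2$.

**Theorem 2.3:** Let the noise be i.i.d. and $\theta_0=0$. Fix $d\ge2$, $c>1$, $\gamma\ge0$ and $M>0$, and let $\mu\to0$ with $\rho=e^{-\gamma\mu^2}$.

(i) For finite $t>0$, $p_\mu(t)\to0$ if $R_t<M$, and $p_\mu(t)\to1$ if $R_t>M$. Moreover,

$$\mu^2\tau_\mu\to\begin{cases}M^2/\sigma^2,&M\le\sigma\sqrt{t_0},\\[4pt] t_0-\dfrac1\gamma\log\left[1-T\left(\dfrac M{\sigma\sqrt{t_0}}-1\right)\right],&\sigma\sqrt{t_0}<M<R_\infty,\\[8pt] \infty,&M\ge R_\infty.\end{cases} \tag{2.10}$$

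(ii) For every horizon $t$, the supremum of $E\|\theta_l\|^2$ over admissible sequences and times $l\le t/\mu^2$ tends to $R_t^2$.

(iii) Suppose also that (2.1) holds, with $\sigma^2$ equal to the variance. Then

$$\mu\log p_\mu(t)\to-J_t(M)\quad(0<t<\infty), \tag{2.11}$$

and, if $\gamma>0$,

$$\mu\log\tau_\mu\to J_\infty(M). \tag{2.12}$$

The proof is in the Appendix. Part (iii) covers gaussian, uniform and symmetric two-point noise.

**Remark:** The worst regressors are kept almost orthogonal to a weighted copy $y_k$ of the error. The algorithm then barely contracts $y_k$, while each noise sample lengthens it. Meanwhile the direction of $y_k$ wanders, and this wandering itself supplies excitation. Growth by orthogonal updates is known from self-tuning regulators [12]. Deterministic parameter drift is treated in [13], and worst deterministic decay rates and gains in [14]. For (iii) we use the Cramér change of measure, with the classical idea of following the mean motion in reverse [15].

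Stronger excitation, including the usual case where $1-\rho$ is of order $\mu$, is a limiting case.

**Corollary 2.4:** Let the noise be i.i.d. gaussian and $\theta_0=0$, and fix $d$, $c$ and $M$. Suppose that $\mu^{-2}\log(1/\rho)\to\infty$ as $\mu\to0$, and that admissible sequences exist. Then $\mu\log\tau_\mu\to M^2/\sigma^2$.

**Proof:** By (2.5), $J_\infty(M\sqrt{1-\mu})\to M^2/\sigma^2$, so (2.9) gives the lower bound.

For the upper bound, use a sample path of an admissible sequence as a deterministic regressor sequence. Over any block of $\lceil\mu^{-2}\rceil$ steps, its transition matrix satisfies $\|\Phi\|\le ce^{-\gamma}\to0$. Since $2\mu X_kX_k'\ge I-A_k^2$, telescoping shows that the gaussian forced response over the block has covariance at least $\frac12\mu\sigma^2(I-\Phi\Phi')$. Whatever the initial state, the first coordinate therefore exceeds $M$ in modulus at the end of the block with probability at least $\exp[-(M^2/\sigma^2+o(1))/\mu]$. The mean number of blocks needed for escape is at most the reciprocal of this. □

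**Remark:** Condition (1.3) forces $\rho\ge1-\mu$. For gaussian noise, the lower bound on $E\tau$ in Theorem 2.8 of [1] thus stays bounded as $\mu\to0$, and the one in Corollary 2.7 of [1] is at most of order $\mu^{-2}$.

## 3. CONCLUSIONS

Under the hypotheses of Theorem 2.3(iii), the mean escape time is exponentially large in $1/\mu$ against all admissible feedback exactly when $M>R_\infty$, that is, when

$$\log\frac1\rho>\frac{(T+1)^2}{2T}\left(\frac{\mu\sigma}M\right)^2.$$

The factor $(T+1)^2/(2T)$ tends to $2$ as $c\downarrow1$, is close to $3$ at $c=2$, and grows like $\log c$. This is a design rule of the kind requested in [1]. A decay rate of order $\mu^2$ suffices, although ordinary persistent excitation provides one of order $\mu$.

The results have limits. Theorem 2.3 excludes $d=1$ and $c=1$, and does not determine subexponential factors. For $M>R_\infty$ and noise with only a finite variance, we show that $\mu^2\tau_\mu\to\infty$ but give no rate. Finally, the extremal regressors use full knowledge of the past noise, so a particular controller may do much better than the worst case.

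## APPENDIX

### Proof of Theorem 2.1

Put $a=(2-\mu)/(2\mu\sigma^2)$ and $\beta=-\log(1-\mu)$. The first lemma is an exponential form of (1.5), related to the risk-sensitive interpretation of LMS in [9].

**Lemma A.1:** Under (2.1), for $F_{k-1}$-measurable $y$ and any constant $r\in[0,1]$,

$$E[e^{ar\xi_k(y)}|F_{k-1}]\le e^{\beta r}.$$

**Proof:** Let $Z$ be an independent standard normal variable, so that $e^{ax^2}=E_Ze^{\sqrt{2a}\,xZ}$. By (2.1) and the identity $1-2a\mu^2\sigma^2=(1-\mu)^2$,

$$E\big[e^{a[(1-\mu)h+\mu n_k]^2}\big|F_{k-1}\big]\le E_Z\,e^{\sqrt{2a}(1-\mu)hZ+a\mu^2\sigma^2Z^2}=\frac{e^{ah^2}}{1-\mu}.$$

Together with (1.4), this is the case $r=1$. Jensen's inequality gives the others. □

Let $M_1=M\sqrt{1-\mu}$. We may assume $M_1>R_t$, since otherwise (2.7) is trivial. Let $\lambda$ solve (2.2) for $M_1$, and use it in (1.10). Then $G=M_1/(\sigma\lambda)$, and

$$\frac{M_1^2}{\sigma^2G}-\int_0^t\kappa=\int_0^t\big[\max(\lambda\sqrt v,\lambda^2v)-\min(1,\lambda\sqrt v)\big]=J_t(M_1).$$

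For $1\le l\le N$, successive conditioning with Lemma A.1 gives $Ee^{aW}\le\exp(\beta\sum\kappa_k)$. By Lemma 1.1, (1.9) and Markov's inequality,

$$P(\|w_l\|>M,\ \mathcal E_l)\le\exp\left[-\frac{aM^2}G+\beta+\frac\beta{\mu^2}\int_0^t\kappa\right].$$

Comparison of power series shows that $\mu\le\beta\le\mu(1-\mu/2)/(1-\mu)$. The second inequality gives $aM^2\ge\beta M_1^2/(\mu\sigma)^2$. The exponent is therefore at most

$$\beta-\beta\mu^{-2}J_t(M_1)\le\beta-J_t(M_1)/\mu.$$

Summing over $l$ proves (2.7). Inequality (2.8) follows from (2.4) with $t=\mu^2N$. □

### Proof of Theorem 2.3

We need the weak law in the following form. Let $\varepsilon_k$ be independent, with squares that are uniformly integrable over $k$ and $\mu$, and let $r_k$ be uniformly bounded deterministic weights. For finite $t$,

$$\max_{l\le t/\mu^2}\Big|\mu^2\sum_{k<l}r_k(\varepsilon_k^2-E\varepsilon_k^2)\Big|\to0\quad\text{in probability}, \tag{A1}$$

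uniformly in the weights. To see this, truncate $\varepsilon_k^2$ at a large constant, and apply Kolmogorov's inequality to the bounded part and Markov's inequality to the remainder.

**Lemma A.2:** For i.i.d. noise and finite $t$ with $R_t<M$, we have $p_\mu(t)\to0$.

**Proof:** Take $\lambda=v(0)^{-1/2}$ in (1.10). Expanding (1.4) gives

$$W\le\mu^2\sum_{k<l}\kappa_kn_k^2+S_l,\qquad S_l=2\mu(1-\mu)\sum_{k<l}(X_k'y_k)n_k.$$

By (1.5) and $\kappa_k\le1$,

$$E\|y_{k+1}\|^2-E\|y_k\|^2\le\mu^2\sigma^2-\mu E(X_k'y_k)^2.$$

Thus $\mu\sum E(X_k'y_k)^2\le\sigma^2t$, and $ES_l^2\le4\mu\sigma^4t$. Lemma 1.1, (1.9) and (A1) now give

$$\|\theta_l\|^2\le R_t^2+o_P(1) \tag{A2}$$

at each deterministic time $l\le t/\mu^2$, uniformly in $l$ and in the admissible sequence.

The same calculation with all weights equal to one gives, for $l\le k\le t/\mu^2$,

$$\|\theta_k\|^2\le\|\theta_l\|^2+\mu^2\sum_{l\le i<k}n_i^2+\tilde S_k-\tilde S_l.$$

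Here $\tilde S$ is a single martingale, and $E\max_k\tilde S_k^2=O(\mu)$ by Doob's inequality. Apply (A2) at the boundedly many multiples of $\lfloor\delta/\mu^2\rfloor$, and (A1) between them. This gives $\max_k\|\theta_k\|^2\le R_t^2+\sigma^2\delta+o_P(1)$. Choose $\delta>0$ with $R_t^2+\sigma^2\delta<M^2$. □

The next lemma constructs one attempt at escape, which we call a *trial*.

**Lemma A.3:** Let the noise be i.i.d., $d\ge2$ and $c>1$. Let $t$ be a horizon and $M'>M$. There exist $c_1\in(1,c)$, a finite $\bar t<t$ and, for small $\mu$, a feedback rule over $N=\lfloor\bar t/\mu^2\rfloor$ steps with the following property. The event

$$\mathcal S=\{\|\theta_N\|>M,\ \ \|\Phi(k,i)\|\le c_1\rho^{k-i}\text{ for }0\le i\le k\le N\}$$

satisfies, uniformly in $\|\theta_0\|\le M$:

(a) $P(\mathcal S)\to1$ if $M'\le R_t$;

(b) $\liminf\mu\log P(\mathcal S)\ge-J_t(M')$ if (2.1) holds.

**Proof:** *Step 1: the profile.* If $M'\le R_t$, put $b=1$. Otherwise put $b=\max(1,\lambda\sqrt v)$, where $\lambda$ solves (2.2) for $M'$. In either case

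$$\sigma\int_0^tb\sqrt v\ge M',\qquad\int_0^t(b^2-1)=J_t(M').$$

For $0<\alpha<1$ and finite $t'<t$, replace $q(s)$ and $b(s)$ by $q(s/\alpha)^\alpha$ and $b(s/\alpha)$ on $[0,\bar t]$, where $\bar t=\alpha t'$. The new value of $-dq/ds$ is at least the old $v(s/\alpha)$. Keep the names $q,v,b$ for the new functions. They are continuous and positive on $[0,\bar t]$, and $q(0)=1$. For $\alpha$ near $1$ and $t'$ near $t$, using (1.7),

$$\sigma\int_0^{\bar t}b\sqrt v>M,\qquad\int_0^{\bar t}(b^2-1)\le J_t(M'),\qquad\frac{q(s')}{q(s)}\le c^{2\alpha}e^{-2\gamma(s'-s)}\quad(s\le s'). \tag{A3}$$

Fix $c_1\in(c^\alpha,c)$. For the rest of this proof, put

$$\kappa=\frac{\sqrt v}{\sigma b},\qquad u=\frac{v-\sigma^2\kappa^2}2\ge0,\qquad s_k=\mu^2(N-k).$$

*Step 2: the rule.* Let $e_1,\dots,e_d$ be the coordinate vectors and $\Pi$ the span of $e_1,e_2$. Take $y_0=\pm\sqrt{q(s_0)}\,e_1$, with the sign chosen so that $y_0'\theta_0\ge0$, and let

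$$y_{k+1}=A_ky_k+\mu\kappa_kX_kn_k.$$

Put $K=\lceil\mu^{-1/2}\rceil$. If $k\equiv j\pmod K$ with $3\le j\le d$, take $X_k=e_j$ and $\kappa_k=h_k=m_k=0$. These steps form a fraction $O(\sqrt\mu)$ of the total and do not affect the limits of the Riemann sums below. At all other steps put

$$\kappa_k=\kappa(s_k),\qquad h_k=\sqrt{\mu u(s_k)},\qquad m_k=\frac{(2-\mu)h_k}{(1-\mu)\kappa_k},$$

and let $X_k$ be the unit vector in $\Pi$, on a fixed side of $y_k$, with $X_k'y_k=h_k$.

For small $\mu$ this vector exists before the first time $\zeta$ at which $\|y_k\|^2<q(\bar t)/2$. From time $\zeta$ on, take $X_k=0$. The vector $y_k$ stays in $\Pi$. The numbers $\kappa_k,h_k,m_k$ are deterministic, and $h_k,m_k=O(\sqrt\mu)$.

With $\varepsilon_k=n_k-m_k$, the choice of $m_k$ gives, for $k<\zeta$,

$$y_{k+1}=A_k^{-1}y_k+\mu\kappa_kX_k\varepsilon_k,\qquad A_k^{-1}=I+\frac\mu{1-\mu}X_kX_k'. \tag{A4}$$

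*Step 3: the change of measure.* In case (a) all $m_k$ vanish, and we put $Q=P$. In case (b) let $\Lambda(x)=\log Ee^{xn_0}$. Since $\Lambda'(0)=0$ and $\Lambda''(0)=\sigma^2$, for small $\mu$ there are $\eta_k=O(\sqrt\mu)$ with $\Lambda'(\eta_k)=m_k$. Define

$$\log\frac{dQ}{dP}=\sum_{k<N}[\eta_kn_k-\Lambda(\eta_k)].$$

In both cases, under $Q$, $\varepsilon_k$ is independent of $F_{k-1}$ and centred, with variance $\sigma^2+o(1)$ uniformly in $k$. The squares are uniformly integrable, because the law is fixed in case (a) and the fourth moments are bounded in case (b).

Under $Q$, the log likelihood ratio has mean $(1+o(1))\sum m_k^2/(2\sigma^2)$ and variance $O(1/\mu)$. Since $2u/(\sigma\kappa)^2=b^2-1$,

$$\mu\log\frac{dQ}{dP}\to\int_0^{\bar t}(b^2-1). \tag{A5}$$

This limit, and the limits of random quantities in Steps 4 and 5, are in $Q$-probability.

*Step 4: growth of the error.* By (A4), for $k<\zeta$,

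$$\|y_{k+1}\|^2-\|y_k\|^2=\frac{\mu(2-\mu)}{(1-\mu)^2}h_k^2+\mu^2\kappa_k^2\varepsilon_k^2+\frac{2\mu\kappa_kh_k}{1-\mu}\varepsilon_k.$$

The last terms sum to a martingale of variance $O(\mu)$. By (A1), the partial sums of the other terms uniformly approximate the integrals of $2u+\sigma^2\kappa^2=v$. Hence

$$\max_{k\le\min(N,\zeta)}\big|\,\|y_k\|^2-q(s_k)\big|\to0, \tag{A6}$$

and so $Q(\zeta>N)\to1$. From now on, martingales are stopped at $\zeta$.

Next, (1.1) and (A4) give

$$\begin{aligned}y_{k+1}'\theta_{k+1}-y_k'\theta_k={}&\frac{\mu m_kh_k}{1-\mu}+\mu^2\kappa_k\varepsilon_k^2\\&+\mu\varepsilon_k\Big[\frac{h_k}{1-\mu}+(1-\mu)\kappa_kX_k'\theta_k+\mu\kappa_km_k\Big].\end{aligned} \tag{A7}$$

By (1.4) and convexity of the square,

$$E_Q[\xi_k(\theta_k)|F_{k-1}]\le-\mu(X_k'\theta_k)^2+\mu m_k^2+O(\mu^2).$$

Summing gives $\mu\sum_{k<N}E_Q(X_k'\theta_k)^2=O(1)$, uniformly in $\|\theta_0\|\le M$. The second line of (A7) therefore sums to a martingale of variance $O(\mu)$. By (A1),

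$$y_N'\theta_N-y_0'\theta_0\to\int_0^{\bar t}\Big(\frac{2u}\kappa+\sigma^2\kappa\Big)=\sigma\int_0^{\bar t}b\sqrt v>M.$$

Since $y_0'\theta_0\ge0$ and $\|y_N\|\to1$, we obtain $Q(\|\theta_N\|>M)\to1$.

*Step 5: decay of the transition matrix.* For a deterministic time $i$ and $i\le k<\zeta$, (A4) gives

$$\Phi(k+1,i)'y_{k+1}-\Phi(k,i)'y_k=\mu(1-\mu)\kappa_k\varepsilon_k\,\Phi(k,i)'X_k.$$

Telescoping $\operatorname{tr}\Phi(k,i)'\Phi(k,i)$, as in Lemma A.1 of [1], yields $\mu\sum_k\|\Phi(k,i)'X_k\|^2\le d$. These martingale increments thus have total variance $O(\mu)$, and

$$\max_{i\le k\le N}\|\Phi(k,i)'y_k-y_i\|\to0. \tag{A8}$$

Take deterministic times $i<k\le N$ with $\mu^2(k-i)$ bounded away from zero, and work on $\{\zeta>N\}$. Both $\Pi$ and $\Pi^\perp$ are invariant under every $A_j$. On $\Pi^\perp$, the norm of $\Phi(k,i)$ is at most $(1-\mu)^{\lfloor(k-i)/K\rfloor}\to0$.

On $\Pi$, let $f=y_k/\|y_k\|$ and let $f_\perp$ complete an orthonormal basis. By (A6) and (A8),

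$$\|\Phi(k,i)'f\|-\sqrt{q(s_i)/q(s_k)}\to0.$$

To treat $f_\perp$, put $j=k-\lfloor\mu^{-3/2}\rfloor$, which exceeds $i$ for small $\mu$, and let $\Psi$ be the restriction of $\Phi(k,j)$ to $\Pi$. Each step with $X$ in $\Pi$ contributes a factor $1-\mu$ to $\det\Psi$, so $\det\Psi\to0$. By (A6) and (A8) with initial time $j$, $\|\Psi'f\|\to1$. The squared singular values of the $2\times2$ contraction $\Psi$ sum to at most $1+\det\Psi$. Hence

$$\|\Phi(k,i)'f_\perp\|^2\le\|\Psi'f_\perp\|^2\le1+\det\Psi-\|\Psi'f\|^2\to0.$$

Combining these estimates with (A3),

$$\|\Phi(k,i)\|\le c^\alpha\rho^{k-i}+o_Q(1). \tag{A9}$$

Choose $\delta>0$ with $c^\alpha e^{2\gamma\delta}<c_1$, and apply (A9) to the boundedly many pairs of multiples of $\lfloor\delta/\mu^2\rfloor$. An arbitrary interval either has length at most $2\delta/\mu^2$, or can be reduced to such a pair by discarding at most $2\delta/\mu^2$ steps. The discarded factors are contractions, and $\rho^{k-i}\ge e^{-\gamma\bar t}$. Thus, with $Q$-probability tending to one, $\|\Phi(k,i)\|\le c_1\rho^{k-i}$ for all $i\le k\le N$.

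We have shown that $Q(\mathcal S)\to1$, which is (a). For (b), (A3) and (A5) give, for each $\epsilon>0$,

$$P(\mathcal S)=E_Q\Big[1_{\mathcal S}\frac{dP}{dQ}\Big]\ge(1-o(1))\,e^{-(J_t(M')+\epsilon)/\mu}.\qquad\square$$

It remains to repeat the trials so that (1.3) holds on every sample path. Let $L=\lceil\mu^{-3/2}\rceil$ and divide time into periods of $N+dL$ steps. Begin each period with a trial from the current state. End the trial after $N$ steps, or earlier at the first time $k$ at which $\|\Phi(k,i)\|>c_1\rho^{k-i}$ for some $i$ in the trial. This is known before $X_k$ is chosen, and it does not happen on $\mathcal S$. Fill the rest of the period with a *sweep*, in which $X_k$ cycles through $e_1,\dots,e_d$.

Within a trial we always have $\|\Phi(k,i)\|\le c_1\rho^{k-i-1}$. Any $dL$ consecutive steps of a sweep have transition matrix $(1-\mu)^LI$. Given an interval from $i$ to $k$, let $j$ be the number of sweeps of which it contains $dL$ consecutive steps.

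If $j=0$, the interval meets at most one trial and has at most $2dL$ other steps. Since $\rho^{2dL+1}\to1$, for small $\mu$

$$\|\Phi(k,i)\|\le c_1\rho^{k-i-2dL-1}\le c\rho^{k-i}.$$

If $j\ge1$, then $k-i\le(j+2)(N+dL)\le3j(N+dL)$. Since $(1-\mu)^L\to0$ while $\rho^{3(N+dL)}\to e^{-3\gamma\bar t}>0$, for small $\mu$

$$\|\Phi(k,i)\|\le(1-\mu)^{jL}\le\rho^{k-i}.$$

The sequence is therefore admissible.

Let $\pi_\mu$ be the infimum of $P(\mathcal S)$ over $\|\theta_0\|\le M$. Each period that begins before escape produces escape with conditional probability at least $\pi_\mu$. Consequently

$$\tau_\mu\le(N+dL)/\pi_\mu,\qquad\text{and}\qquad p_\mu(t)\ge\pi_\mu\ \text{ for finite }t. \tag{A10}$$

For (i), let $t$ be finite. If $R_t>M$, Lemma A.3(a) with $M'=R_t$ and (A10) give $p_\mu(t)\to1$ and $\limsup\mu^2\tau_\mu\le t$. If $R_t<M$, Lemma A.2 gives $p_\mu(t)\to0$, and hence $\liminf\mu^2\tau_\mu\ge t$. So $\mu^2\tau_\mu$ tends to the root of $R_t=M$, or to infinity if there is no finite root. Solving (1.8) gives (2.10).

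For (ii), the upper bound is Theorem 1.2. For any $M<R_t$, the first trial gives $E\|\theta_N\|^2\ge M^2\pi_\mu\to M^2$, which is the lower bound.

For (iii), Theorem 2.1, Corollary 2.2 and the continuity of $J_t$ give

$$\limsup\mu\log p_\mu(t)\le-J_t(M),\qquad\liminf\mu\log\tau_\mu\ge J_\infty(M).$$

The reverse inequalities follow from Lemma A.3(b) and (A10), with horizons $t$ and $\infty$ respectively, on letting $M'\downarrow M$. □
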